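# In the Proportional Regime with Gaussian Confounders, a Direct Prior on the Selection Bias is Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of confounders is proportional to the sample size and no sparsity is assumed, neither the outcome regression nor the propensity score can be estimated consistently. Root-$N$ estimators of causal effects can still exist, but semiparametric theory does not say how precise they can be. We determine the efficiency bound when the confounders are Gaussian with known distribution and the likelihood is a smooth, identifiable, log-concave function of finitely many linearly independent indices. This covers linear and logistic models for the exposure and the outcome, at every ratio of dimension to sample size. The bound is attained by the direct prior of Linero (2021), which centers the outcome coefficients on an unknown multiple of the propensity coefficients. With a continuous hyperprior on a compact set, its posterior satisfies a Bernstein–von Mises theorem for arbitrary fixed coefficient vectors whose Gram matrix, together with the remaining parameters, is interior to that set. For ridge regression the bound has a closed form, which shows that knowing the propensity score can lower it.

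## 1 Introduction

Observational studies often adjust for a number of confounders $P$ which is comparable to the sample size $N$. In classical theory the best attainable precision is described by an efficient influence function. Estimators attain it by using consistent estimates of the outcome regression and the propensity score, and efficient Bayesian procedures rely on consistency as well (Ray and van der Vaart, 2020). If $P/N\to r>0$ and the coefficients are unstructured, no consistent estimates exist.

Linero (2021) studied this regime from a subjective point of view. Let $\beta$ and $\phi$ be the coefficients of the outcome and exposure models. He showed that independent ridge priors on $\beta$ and $\phi$ are nearly certain that there is no selection bias, and that the resulting estimate is biased. His remedy, related to a proposal of Hahn et al. (2018), is the *direct prior*
$$
\phi\sim\operatorname{Normal}(0,\tau_\phi^2\,\mathrm I/P),\qquad \beta\mid\phi\sim\operatorname{Normal}(\omega\phi,\tau_\beta^2\,\mathrm I/P),\tag{1}
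$$
with a diffuse prior on $\omega$. The evidence for it consists of bias calculations and simulations.

Frequentist work in this regime has concentrated on constructing estimators. Jiang et al. (2025) proved a central limit theorem for augmented inverse probability weighting when $P<N$. For Gaussian confounders with known covariance, Celentano and Wainwright (2023) obtained consistency with $P>N$, and Chen, Liu and Mukherjee (2024) obtained root-$N$ normal limits by the method of moments. On the Bayesian side, DiTraglia and Liu (2025) proved a Bernstein–von Mises theorem for a non-ignorable prior in the linear model when $P=o(\sqrt N)$. We are not aware of an efficiency bound for these problems when $P/N\to r>0$.

Under the conditions of Section 2, we establish three things.

1. The marginal likelihood under the direct prior is locally asymptotically normal. Its Fisher information is given by a finite-dimensional formula, even when the likelihood is an intractable integral over $2P$ coefficients (Theorem 1).
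2. This information determines the local asymptotic minimax bound over all estimators when the coefficients are fixed. The posterior attains the bound, and its credible intervals have asymptotically exact coverage (Theorem 2).
3. For ridge regression the bound is explicit, both when $\phi$ is unknown and when it is known (Proposition 3). The two differ, in contrast to the classical theory of Hahn (1998).

*Remark 1.* We do not assume that the true coefficients were drawn from (1). They may be dense, sparse or chosen adversarially. We do assume that the model is correct and that the Gaussian law of the confounders is known.

### 1.1 Notation

We observe independent pairs $(X_i,W_i)$, $i=1,\dots,N$, where $X_i\in\mathbb R^P$ and $W_i$ collects the exposure and the observed outcome. Given $X_i$, the vector $W_i$ has density $p(w\mid B^\top X_i,\vartheta)$ with respect to a locally finite measure $\mu$. Here $B\in\mathbb R^{P\times k}$, and $k$ and the dimensions of $W_i$ and $\vartheta$ are fixed.

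For $\theta=(\vartheta,B)$ let $\xi(\theta)=(\vartheta,B^\top B)$. We regard a generic value $\xi=(\vartheta,\Omega)$ as a point of $\mathbb R^d$ and set
$$
\ell_\xi(w,z)=\log p(w\mid\Omega^{1/2}z,\vartheta),\qquad z\in\mathbb R^k.
$$
Our estimands have the form $\psi\{\xi(\theta)\}$. The symbol $\preceq$ denotes the positive semidefinite order, and $c,C$ are positive constants which may change from line to line.

### 1.2 Three Illustrative Problems

In each problem $B=[\phi,\beta]$. Since $B^\top X_i$ will be $\operatorname{Normal}(0,B^\top B)$, each estimand is a smooth function of $\xi(\theta)$. Proofs are given in the Supplementary Material.

**Ridge regression.** Let $A_i=X_i^\top\phi+\nu_i$ and $Y_i=\gamma A_i+X_i^\top\beta+\epsilon_i$, with independent normal errors of unknown variances $\sigma_a^2$ and $\sigma_y^2$. We observe $W_i=(A_i,Y_i)$ and estimate $\gamma$ or the selection bias $\Delta=\phi^\top\beta/(\sigma_a^2+\|\phi\|^2)$.

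**A binary exposure.** Let $A_i$ follow a logistic regression with linear predictor $a_0+X_i^\top\phi$. Let $Y_i$ follow a normal linear or a logistic regression with linear predictor $b_0+\gamma A_i+X_i^\top\beta$. We estimate the average treatment effect.

**Missing data.** Take the previous model without the term $\gamma A_i$, and observe only $W_i=(A_i,A_iY_i)$. We estimate $\mathbb E(Y_i)$ or $\Delta=\mathbb E(Y_i\mid A_i=1)-\mathbb E(Y_i)$.

## 2 The Information Under the Direct Prior

Our first set of assumptions describes the high-dimensional asymptotics.

- **HDA.1** $X_i\sim\operatorname{Normal}(0,\mathrm I)$.
- **HDA.2** $P/N\to r\in(0,\infty)$.

A known mean and a known nonsingular covariance reduce to HDA.1 by standardizing. The prior is then placed on the standardized coefficients.

The second set describes a log-concave model. Let $K\subset\mathbb R^d$ be a compact set with nonempty interior on which $\Omega$ is positive definite. We require LC.1–LC.3 with common constants for $\xi$ in a neighborhood of $K$ and $w$ in the support of $\mu$. Expectations refer to $Z\sim\operatorname{Normal}(0,\mathrm I_k)$ and $W\mid Z\sim e^{\ell_\xi(\cdot,Z)}$.

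- **LC.1** $\ell_\xi(w,z)$ is concave in $z$, and $\mathbb E\,\partial_z^2\ell_\xi(W,Z)$ is negative definite.
- **LC.2** $\ell$ is finite, bounded above and smooth in $(\xi,z)$. Each derivative is continuous in $(\xi,w,z)$ and bounded by a polynomial in $\varrho=1+|w|+|z|$. Moreover
$$|\partial_z^2\ell|\le C,\qquad|\partial_z\ell|+|\partial_\xi\partial_z\ell|\le C\varrho,\qquad|\partial_\xi\ell|\le C\varrho^2.$$
- **LC.3** Given $Z=z$, we can generate $W$ as $F_\xi(z,\varepsilon)$ with $\varepsilon$ a standard normal vector. Here $|F_\xi|\le C(1+|z|+|\varepsilon|)$, and for each $\xi$ the map $F$ is continuous at $(\xi,z,\varepsilon)$ for almost every $(z,\varepsilon)$.
- **LC.4** For some polynomially bounded vector function $\mathsf T$, the moments
$$
M(\xi)=\big(\mathbb E\,\mathsf T(W),\ \mathbb E\{\mathsf T(W)Z^\top\}\,\mathbb E\{Z\,\mathsf T(W)^\top\}\big)
$$
satisfy $|M(\xi)-M(\xi')|\ge c|\xi-\xi'|$ on $K$.

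**Proposition 1.** *The problems of Section 1.2 satisfy LC for every such $K$ on which the error variances are positive.*

The general direct prior draws a hyperparameter $(\vartheta,\Omega)$ from a density $\pi$ on $K$, and then draws the rows of $B$ independently from $\operatorname{Normal}(0,\Omega/P)$. We take $\pi$ bounded, and positive and continuous on the interior of $K$. For $k=2$ this is (1) with $\omega=\Omega_{12}/\Omega_{11}$. An ignorable ridge prior instead fixes $\Omega_{12}=0$. We write $Q_\xi$ for the law of the data given that the hyperparameter equals $\xi$, with $B$ integrated out.

### 2.1 A Single-Observation Model

For a matrix $0\prec v\preceq\mathrm I_k$, let
$$
m\sim\operatorname{Normal}(0,\mathrm I-v),\qquad Z\mid m\sim\operatorname{Normal}(m,v),\qquad W\mid Z\sim e^{\ell_\xi(\cdot,Z)}.\tag{2}
$$
One should think of $m$ as the part of an individual's index $Z$ which can be predicted from the rest of the sample. Let $f=f_\xi(W\mid m,v)$ be the density of $W$ given $m$, and put
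$$
g=\nabla_m\log f,\qquad H=\nabla_m^2f/f,\qquad G(v)=\mathbb E(gg^\top).
$$

**Proposition 2.** *Under LC, the equation*
$$
v^{-1}=\mathrm I+G(v)/r\tag{3}
$$
*has exactly one solution with $0\prec v\preceq\mathrm I$, and $q=\mathrm I-v$ is positive definite.*

Equation (3) is the familiar fixed point of Bayes-optimal estimation (Barbier et al., 2019; Aubin et al., 2018). From now on $v$ and $q$ denote its solution. For $h\in\mathbb R^d$, a $k\times k$ matrix $L$ and a symmetric $k\times k$ matrix $V$, define
$$
\mathcal Q_h(L,V)=\mathbb E\big\{h^\top\partial_\xi\log f+g^\top Lm+\tfrac12\operatorname{tr}(VH)\big\}^2+r\,\Psi(L,V),\tag{4}
$$
where $\partial_\xi$ holds $m$ and $v$ fixed, and
$$
\Psi(L,V)=\operatorname{tr}\big\{LqL^\top-v^{-1}LqvL^\top+2v^{-1}LqV+v^{-1}V^2-\tfrac12(v^{-1}V)^2\big\}.
$$
Because $\mathcal Q_h$ is a quadratic polynomial in $(L,V)$, it has the same value at all of its stationary points.

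### 2.2 Local Asymptotic Normality

**Theorem 1.** *Suppose HDA and LC hold and $\xi_N\to\xi$ in the interior of $K$. Then $\mathcal Q_h$ has a stationary point for each $h$. Its stationary value is $h^\top\mathcal I(\xi)h$, where $\mathcal I(\xi)$ is positive definite and continuous in $\xi$. Under $Q_{\xi_N}$,*
$$
\log\frac{dQ_{\xi_N+h/\sqrt N}}{dQ_{\xi_N}}=h^\top S_N-\tfrac12h^\top\mathcal I(\xi)h+o_p(1),
$$
*where $\sqrt N S_N$ is the score, $\operatorname{Var}(S_N)\to\mathcal I(\xi)$, and $S_N\to\operatorname{Normal}\{0,\mathcal I(\xi)\}$ in distribution.*

The matrices $L$ and $V$ describe how the posterior mean and variance of the indices react to a change in $\xi$. Computing $\mathcal I$ requires only the fixed point (3), integrals of fixed dimension, and one linear system.

Related results on high-dimensional posteriors describe free energies, mean squared errors and marginals (Barbier et al., 2019, 2021; Sáenz and Sur, 2026). Lee and Deb (2026) compute the information about hyperparameters in linear regression when $P\ll N^{2/3}$. Theorem 1 requires log likelihood ratios to accuracy $o_p(1)$ in the proportional regime.

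Our proof writes the likelihood as a product of predictive densities. This reduces the problem to a law of large numbers for the derivative of the posterior in $\xi$, which we obtain by running Langevin diffusions for all $\xi$ with the same noise. We borrow the cavity method (Talagrand, 2011), leave-one-out bounds (El Karoui et al., 2013), and the approximation of dynamics by finitely many matrix multiplications (Celentano, Cheng and Montanari, 2021).

## 3 Efficiency of the Direct Prior

Under the prior, $B^\top B$ differs from the hyperparameter $\Omega$ by an amount of order $N^{-1/2}$. This variation is absent when $B$ is fixed, and it has to be subtracted. Let $\Lambda(\xi)$ be the $d\times d$ matrix whose rows and columns for $\vartheta$ vanish, and whose entry for $(\Omega_{ab},\Omega_{a'b'})$ is
$$(\Omega_{aa'}\Omega_{bb'}+\Omega_{ab'}\Omega_{ba'})/r.$$
Define
$$
\sigma_\psi^2(\xi)=\nabla\psi(\xi)^\top\{\mathcal I(\xi)^{-1}-\Lambda(\xi)\}\,\nabla\psi(\xi).\tag{5}
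$$

**Theorem 2.** *Suppose HDA and LC hold. Let $\xi_0$ be interior to $K$, and let $\psi$ be continuously differentiable near $\xi_0$ with $\nabla\psi(\xi_0)\ne0$. Then $\sigma^2=\sigma^2_\psi(\xi_0)$ is positive, and the following hold.*

*(a) For all estimators $T_N$ and every bounded, continuous, nondecreasing loss $\mathsf L$,*
$$
\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\ \sup_{|\xi(\theta)-\xi_0|<\delta}\mathbb E_\theta\,\mathsf L\big(\sqrt N\,|T_N-\psi\{\xi(\theta)\}|\big)\ \ge\ \mathbb E\,\mathsf L\big(|\operatorname{Normal}(0,\sigma^2)|\big).
$$

*(b) Let $\widehat\psi$ be the posterior median of $\psi\{\xi(\theta)\}$ under the direct prior. Under every nonrandom sequence $\theta_N$ with $\xi(\theta_N)\to\xi_0$,*
$$
\sqrt N\,[\widehat\psi-\psi\{\xi(\theta_N)\}]\to\operatorname{Normal}(0,\sigma^2)\quad\text{in distribution.}
$$

*(c) Under the same sequences, the posterior $\Pi$ satisfies*
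$$
\sup_x\Big|\Pi\big(\sqrt N\,[\psi\{\xi(\theta)\}-\widehat\psi\,]\le x\mid\text{data}\big)-\Phi(x/\sigma)\Big|\to0\quad\text{in probability,}
$$
*where $\Phi$ is the standard normal distribution function. Hence equal-tailed credible intervals have asymptotically nominal coverage.*

The direct prior therefore has two roles. It supplies the least favorable family in (a), and it supplies the procedure which attains the bound.

Passing between fixed and random coefficients by rotational invariance is an established idea. Chamberlain and Moreira (2009) use it for linear panel models, and Dicker and Erdogdu (2016) use it to analyze a variance estimator in high-dimensional linear regression. Those arguments work with explicit Gaussian likelihoods.

### 3.1 Ridge Regression and the Value of the Propensity Score

Define
$$
l(s)=\frac{r+(r-1)s+\sqrt{\{r+(r-1)s\}^2+4rs}}{2r},\qquad
\mathsf S=\begin{pmatrix}\|\phi\|^2/\sigma_a^2&\phi^\top\beta/(\sigma_a\sigma_y)\\ \phi^\top\beta/(\sigma_a\sigma_y)&\|\beta\|^2/\sigma_y^2\end{pmatrix}.
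$$
Let $R=l(\mathsf S)$, with $l$ applied to the eigenvalues.

**Proposition 3.** *In the ridge regression problem, under HDA and with $\mathsf S$ positive definite, the bound (5) for $\gamma$ is*
$$
\frac{\sigma_y^2}{\sigma_a^2}\big\{R_{11}+R_{22}+(r-1)(R_{11}R_{22}+R_{12}^2)\big\}.
$$
*If $\phi$ is known, Theorem 2 applies with $k=1$ and the bound is $(\sigma_y^2/\sigma_a^2)\,l(\|\beta_\perp\|^2/\sigma_y^2)$, where $\beta_\perp$ is the component of $\beta$ orthogonal to $\phi$.*

Both expressions tend to the classical value $\sigma_y^2/\sigma_a^2$ as $r\to0$. When $\beta\perp\phi$ their ratio is $1+R_{11}(R_{22}^{-1}+r-1)$, which exceeds one for every $r>0$. Thus the propensity score is informative about $\gamma$ even when the true selection bias is zero. For $N=200$, $P=1000$, unit error variances and $\mathsf S=\mathrm I$, the bounds correspond to standard errors of $0.30$ and $0.10$.

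## 4 Discussion

The direct prior was introduced to express reasonable beliefs about selection bias. In the models considered here, it also achieves the best possible first-order Frequentist performance.

This bears on the question in Linero (2021) of whether an objective principle can produce such a prior. One may first integrate out the coefficients using the rotation-invariant family $Q_\xi$, and then apply Jeffreys' rule. By Theorem 1 the resulting hyperprior $\det\mathcal I(\xi)^{1/2}$ is positive and continuous, so Theorem 2 applies to it on compact subsets of the interior of $K$. This answers the question only for models with this symmetry.

Several cases are not covered. We have not treated unknown or non-Gaussian covariate distributions, or the boundary case in which $\beta$ is proportional to $\phi$. Our results concern the joint posterior, and we make no claim about the two-stage Z-prior which substitutes an estimate for $\phi$.

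# Supplementary Material

Primes on functions denote derivatives in $z$. The norm of the design matrix is the operator norm, and other matrix norms are Frobenius norms.

## S.1 Proof of Proposition 1

In each problem $\ell$ is a sum of normal or logistic log likelihoods, with the outcome term multiplied by $A$ in the missing data problem. The coefficients of $z$ in the two linear predictors are the rows of the nonsingular matrix $\Omega^{1/2}$. This gives LC.1 and LC.2. Generating binary variables by thresholding normal ones gives LC.3.

For LC.4, rotate $Z$ so that the two indices are $a_1Z_1$ and $b_1Z_1+b_2Z_2$ with $a_1,b_2>0$. Take $\mathsf T=(A,Y,AY,A^2,Y^2)$. We have $\mathbb E(AZ_2)=0$, $\mathbb E(AZ_1)>0$ and $\mathbb E(YZ_2)>0$. A Cholesky factorization therefore recovers $\mathbb E(AZ_1)$, $\mathbb E(YZ_1)$ and $\mathbb E(YZ_2)$ smoothly from $M(\xi)$.

In a linear or logistic regression, the map from the coefficients to $\mathbb E(\text{response}\times\text{regressors})$ is the gradient of a function with positive definite Hessian. It thus has a smooth inverse. So $\mathbb E\{A(1,Z_1)\}$ and $\mathbb E(A^2)$ determine the exposure model smoothly. Then $\mathbb E\{Y(1,A,Z_1,Z_2)\}$ and $\mathbb E(Y^2)$ determine the outcome model smoothly. For missing data, replace $Y$ by $AY$ and omit the regressor $A$.

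Hence $M$ is an injective immersion, and LC.4 follows from compactness. ∎

## S.2 Proof of Proposition 2

Put $D=\nabla_mg$. Differentiating $f$ gives
$$
g=\mathbb E\{\ell'(W,Z)\mid W,m\},\qquad D=v^{-1}\operatorname{Var}(Z\mid W,m)\,v^{-1}-v^{-1},\qquad \mathbb E D=-G(v).
$$
The inequality of Brascamp and Lieb (1976) states that a density $e^{-\varphi}$ with $\varphi''\succ0$ has covariance at most $\mathbb E\{(\varphi'')^{-1}\}$. Here it gives
$$
\operatorname{Var}(Z\mid W,m)\preceq\mathbb E\{(v^{-1}-\ell'')^{-1}\mid W,m\}\preceq v.
$$
Thus $0\preceq-D\preceq v^{-1}$, and so $\mathbb E(DvD)\preceq G(v)$.

If $a^\top G(v)a=0$, equality holds throughout the last display in the direction $v^{-1}a$. This forces $\ell''(W,Z)a=0$ almost surely, so $a=0$ by LC.1. Hence $G(v)\succ0$, and any solution of (3) has $q\succ0$.

Since $G$ is continuous and $G(v)\preceq\mathbb E(\ell'\ell'^\top)$, Brouwer's theorem on $\{c\mathrm I\preceq v\preceq\mathrm I\}$ gives a solution.

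For uniqueness, let $E\succeq0$ and $v_s=v-sE\succ0$. Realize the corresponding $m_s$ in (2) as a Brownian motion with covariance $E$ per unit time, with a common $(Z,W)$. Then $g$ is the martingale $\mathbb E\{\ell'(W,Z)\mid W,(m_u)_{u\le s}\}$, with quadratic variation $\int DED\,ds$. Therefore
$$
\frac d{ds}G(v_s)=\mathbb E(DED)\succeq0,
$$
so $G$ is decreasing in $v$. Taking $E=v$ and using $\mathbb E(Dv_sD)\preceq G(v_s)$ gives $G(v/\lambda)\preceq\lambda G(v)$ for $\lambda\ge1$.

Let $v$ and $\tilde v$ solve (3), and let $\lambda\ge1$ be the least number with $\tilde v\succeq v/\lambda$. If $\lambda>1$, then
$$\tilde v^{-1}\preceq\mathrm I+\lambda G(v)/r\prec\lambda v^{-1},$$
which contradicts minimality. So $\tilde v\succeq v$, and by symmetry $\tilde v=v$. ∎

## S.3 Three Lemmas

Fix $\xi_N\to\xi$ and $h$. Write $\ell_t=\ell_{\xi_N+th}$ and $p_t=e^{\ell_t}$, with dots for derivatives in $t$. Under $Q_{\xi_N}$ we have $W_i=F_{\xi_N}(U_*^\top X_i,\varepsilon_i)$, where $U_*\in\mathbb R^{P\times k}$ has independent $\operatorname{Normal}(0,1/P)$ entries.

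We use the first $n$ observations, stacked as $\mathbf X,\mathbf W,\boldsymbol\varepsilon$. All bounds and approximations are uniform in $n\le N$. The posterior of $U$ at hyperparameter $\xi_N+th$ is
$$
\Pi_t(dU)\propto\exp\Big\{-\frac P2\|U\|^2+\sum_{i\le n}\ell_t(W_i,U^\top X_i)\Big\}\,dU.
$$
We give $\mathbb R^P$ its Euclidean norm and $\mathbb R^n$ the norm $\|y\|_P=\|y\|/\sqrt P$. Let $O,O^1,O^2,\dots$ be independent stationary solutions in $\mathbb R^{P\times k}$ of
$$dO=-O\,ds+\sqrt{2/P}\,d\mathsf B,$$
where $\mathsf B$ is Brownian motion independent of the data.

A *program* is a finite list of instructions which does not depend on $N$ or $n$. Its inputs are the columns of $U_*$, of $\boldsymbol\varepsilon$, and of finitely many values of these processes. An instruction does one of three things:

- it forms a linear combination of earlier vectors in $\mathbb R^P$;
- it forms $\mathbf Xu$ from an earlier $u\in\mathbb R^P$;
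- it applies a bounded Lipschitz function coordinatewise to earlier vectors in $\mathbb R^n$, and records the result $y$ together with $\mathbf X^\top y/P$.

A random vector, indexed by $N$ and $n$, is *approximable* if for every $\delta>0$ some program output is within $\delta$ of it with probability at least $1-\delta$, for all large $N$ and all $n\le N$. A matrix is approximable if its columns are.

**Lemma S.1.**

*(a) If $u,\tilde u\in\mathbb R^P$ are approximable, then $u^\top\tilde u$ is within $o_p(1)$ of a bounded nonrandom number. Deleting observation $n$ changes $u$ by $o_p(1)$.*

*(b) If $y\in\mathbb R^n$ is approximable, then $\|y\,1\{|y|>a\}\|_P\to0$ in probability as $N\to\infty$ and then $a\to\infty$.*

*(c) $\mathbf W$ is approximable. Approximability is preserved by linear combinations and by multiplication by $\mathbf X$ or $\mathbf X^\top/P$. It is also preserved by coordinatewise continuous maps of at most linear growth. These maps may depend on $N$ if they converge locally uniformly and share a growth bound.*

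*Proof.* With probability tending to one, $\|\mathbf X\|\le C\sqrt P$ and all inputs of a given program have norm at most $C$. On this event, induction shows that every output is bounded and is $C/\sqrt P$-Lipschitz in the underlying standard normal variables. Extend an inner product of outputs from this event to a globally Lipschitz function. Gaussian concentration then gives the first claim of (a) for outputs.

Now rerun the program with row $i$ of $\mathbf X$ set to zero. An output $u\in\mathbb R^P$ becomes $u^{(i)}$, which is independent of $X_i$. The term removed from $\mathbf X^\top y/P$ has norm at most $C\|X_i\|/P$. Induction therefore gives $\|u-u^{(i)}\|\le C/\sqrt P$ on the same event, which is the second claim of (a) for outputs.

It also gives $|X_i^\top u|\le|X_i^\top u^{(i)}|+C$ with $\|u^{(i)}\|\le C$. So the coordinates of $\mathbf Xu$ have bounded fourth moments on the event, which proves (b) for outputs. Both (a) and (b) pass to approximable vectors by the triangle inequality.

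By (b), a continuous map of linear growth can be replaced, with small error, by a bounded Lipschitz map which is close to it on a large ball and obeys the same growth bound. Together with $\|\mathbf X\|\le C\sqrt P$, this gives the closure properties.

Finally $U_*^\top U_*\to\mathrm I$. By LC.3, $F_{\xi_N}(U_*^\top X_i,\varepsilon_i)$ is therefore approximated in mean square by a fixed bounded Lipschitz function of its arguments. ∎

**Lemma S.2.** *For small $|t|$ there are functions $U_t$ of the data and $O$, with derivative $\dot U$ at $t=0$, such that:*

*(a) given the data, $U_t\sim\Pi_t$;*

*(b) $\|U_t\|$, $\|\dot U\|$ and $\|U_t-U_0\|/|t|$ are at most $\Upsilon$, where $\Upsilon$ has bounded moments of all orders and $\Pr(\Upsilon>C)\le e^{-cP}$;*

*(c) $U_0$ and $\dot U$ are approximable;*

*(d) $\|(U_t-U_0)/t-\dot U\|=o_p(1)$ for $t=N^{-1/2}$.*

*Proof.* Let $\mathsf b_t(U)=\mathbf X^\top\ell_t'(\mathbf W,\mathbf XU)/P$, with $\ell_t'$ applied by rows. The diffusion
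$$
dU=\{-U+\mathsf b_t(U)\}\,ds+\sqrt{2/P}\,d\mathsf B
$$
has invariant law $\Pi_t$. The map $\mathsf b_t$ is $C\|\mathbf X\|^2/P$-Lipschitz, and concavity gives $\langle U-\tilde U,\mathsf b_t(U)-\mathsf b_t(\tilde U)\rangle\le0$. Hence, if $\tilde U$ solves the same equation with an extra drift $e(s)$,
$$
\frac d{ds}\|U-\tilde U\|\le-\|U-\tilde U\|+\|e(s)\|.\tag{S.1}
$$
The solution started from $O(-T)$ at time $-T$ therefore converges, as $T\to\infty$, to a stationary solution $U_t(s)$. Setting $U_t=U_t(0)$ proves (a).

Let $J(s)$ be the derivative of $\mathsf b_0$ at $U_0(s)$, which is negative semidefinite. Let $\dot U(s)$ be the stationary solution of
$$
\frac d{ds}\dot U=-\dot U+J(s)\dot U+\dot{\mathsf b}_0\{U_0(s)\},\tag{S.2}
$$
and put $\dot U=\dot U(0)$. Apply (S.1) to compare $U_t$ with $O$ and with $U_0$, and apply the same bound to (S.2). By LC.2 we may take $\Upsilon$ to be a polynomial in $\|\mathbf X\|/\sqrt P$ and $\|\mathbf W\|_P$, multiplied by
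$$1+\|O(0)\|+\int_{-\infty}^0e^{s/2}\|O(s)\|\,ds.$$
Gaussian tail bounds, Jensen's inequality and LC.3 give (b).

For (c), starting either equation at time $-T$ causes an error $O_p(e^{-T})$. On a bounded interval, the Euler scheme for $U_0-O$ has error tending to zero with its step size. This is uniform in $N$, because the drift has an $O_p(1)$ Lipschitz constant and $\mathbb E\|O(s)-O(s')\|^2\le C|s-s'|$. The iterates are approximable by Lemma S.1(c), and hence so is each $U_0(s)$.

The solution of (S.2) started from zero at $-T$ has, at time zero, the value
$$
\sum_{j\ge0}\int_{-T<s_0<\dots<s_j<0}e^{s_0}J(s_j)\cdots J(s_1)\,\dot{\mathsf b}_0\{U_0(s_0)\}\,ds_0\cdots ds_j.
$$
When $\|\mathbf X\|\le C\sqrt P$ the terms decay like $(CT)^j/j!$, so finitely many suffice. Each integrand is approximable, since $(w,z,y)\mapsto\ell_0''(w,z)y$ and $\dot\ell_0'$ are continuous with linear growth.

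Each integrand is also continuous in its times for the seminorm $\limsup_N\max_n\mathbb E\|\cdot\|$. Indeed $U_0(s)$ is continuous in this sense. If $u$ is approximable with bounded moments, then $\{J(s')-J(s)\}u\to0$ in this sense as $s'\to s$, by Lemma S.1(b) and the boundedness and continuity of $\ell''$. The term $\dot{\mathsf b}_0$ is handled in the same way. By dominated convergence the integrals are approximated by Riemann sums, which proves (c).

For (d), apply (S.1) to $U_t$ and $U_0+t\dot U$:
$$
\Big\|\frac{U_t-U_0}t-\dot U\Big\|\le\frac{\|\mathbf X\|}{\sqrt P}\int_{-\infty}^0e^s\,\big\|\chi_t\{\mathbf W,\mathbf XU_0(s),\mathbf X\dot U(s)\}\big\|_P\,ds,
$$
where
$$\chi_t(w,z,y)=\{\ell_t'(w,z+ty)-\ell_0'(w,z)\}/t-\ell_0''(w,z)y-\dot\ell_0'(w,z).$$
By LC.2, $\chi_t$ has uniformly linear growth and tends to zero locally uniformly as $t\to0$. For fixed $N$, this shows that $\dot U$ is the derivative. For $t=N^{-1/2}$, the norm in the integrand is $o_p(1)$ by (c) and Lemma S.1(b). It is stationary in $s$ with bounded moments, so the integral is $o_p(1)$. ∎

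Now add observation $n+1$, written $(X,W)$. Put $Z_t=U_t^\top X$ and $\dot Z=\dot U^\top X$, and let $\mathbb E_O$ average over $O$ alone. The predictive density of $W$ is $\mathbb E_O\,p_t(W,Z_t)$. Let $\mathsf s_{n+1}$ be its logarithmic derivative at $t=0$. For $u_t(w,z)$ equal to $z$, $\ell_t'$ or $\dot\ell_t$, the updated posterior mean is
$$
\langle u\rangle_t=\frac{\mathbb E_O\,(u_tp_t)(W,Z_t)}{\mathbb E_O\,p_t(W,Z_t)}.
$$

Given vectors $m,\dot m$ and matrices $v,V$, let $[\chi]$ be the average of $\chi_0(z)$ under $\operatorname{Normal}(m,v)$, evaluated at the limit $\xi$. Put
$$
\partial[\chi]=\big[\dot\chi+\dot m^\top\chi'+\tfrac12\operatorname{tr}(V\chi'')\big],
$$
and extend $\partial$ by the chain rule. When $v\succ0$, this is the derivative in $(\xi,m,v)$ in the direction $(h,\dot m,V)$.

**Lemma S.3.** *Every sequence of pairs $n<N$ with $N\to\infty$ has a subsequence along which the following holds. There are nonrandom $0\preceq v\preceq\mathrm I$ and $V=V^\top$, and a centered normal vector $(m,\dot m)$ with $\operatorname{Var}(m)=\mathrm I-v$, such that*
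$$
\big(\mathsf s_{n+1},\ \langle u\rangle_0,\ \tfrac d{dt}\langle u\rangle_t|_{t=0}\big)\to\big(\partial\log[p],\ [up]/[p],\ \partial([up]/[p])\big).
$$
*In the limit, $W$ has density $[p]$ given $(m,\dot m)$. The convergence is in distribution and in all moments, jointly in $u$. It holds unconditionally, and also in probability for the conditional laws given the first $n$ observations. The covariance of $(m,\dot m)$ is the limit of the Gram matrix of $\mathbb E_O(U_0,\dot U)$.*

*Proof.* Let $\mathsf U^a=(U_0,\dot U)$ be computed from $O^a$. By Lemmas S.1 and S.2, along a subsequence
$$(\mathsf U^1)^\top\mathsf U^1\to\Gamma_1,\qquad(\mathsf U^1)^\top\mathsf U^2\to\Gamma_2$$
in probability, with nonrandom limits. Outside events of vanishing probability, the same holds conditionally on the first $n$ observations, and the conditional moments of $\Upsilon$ are bounded. Fix such a sequence of data sets.

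Given the $\mathsf U^a$, the vectors $(\mathsf U^a)^\top X$ are jointly normal. They therefore converge in finite-dimensional distribution to $(m,\dot m)+e^a$, where $(m,\dot m)\sim\operatorname{Normal}(0,\Gamma_2)$ and the $e^a\sim\operatorname{Normal}(0,\Gamma_1-\Gamma_2)$ are all independent.

Moments of $\mathbb E_O$-averages are expectations of products over finitely many $a$. Hence averages of bounded continuous functions of $(Z_0,\dot Z)$ converge jointly in distribution to the corresponding averages over $e^1$. The moment bounds extend this to functions of polynomial growth.

Let $v$ be the first diagonal block of $\Gamma_1-\Gamma_2$, and let $V$ be the sum of its off-diagonal blocks. Gaussian integration by parts identifies the limit of $\mathbb E_O(\dot\chi+\dot Z^\top\chi')$ as $\partial[\chi]$. Marginally $U_0$ has the prior law, so $\operatorname{Var}(m)+v=\mathrm I$.

This proves convergence at each fixed value $w$ of $W$, since $[p]>0$. The density of $W$ is the expectation of $\mathbb E_O\,p_0(w,Z_0)$, which converges pointwise to a probability density. Scheffé's lemma then allows us to integrate over $w$.

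Finally, realize $W$ as a draw from $p_0(\cdot,Z_0)$. Each quantity in the statement is a polynomial in conditional expectations of polynomially bounded functions of $(W,Z_0,\dot Z)$. Its moments are therefore bounded by Lemma S.2(b) and LC.3. ∎

## S.4 Proof of Theorem 1

**Step 1: the expansion.** Let $t=N^{-1/2}$. The likelihood ratio is $\prod_{i\le N}\rho_i$, where $\rho_i$ is the ratio of predictive densities. Take $n=i-1$ and realize $W$ as a draw from $p_0(\cdot,Z_0)$. Then $\rho_i$ and $\mathsf s_i$ are the conditional expectations, given the first $i$ observations, of
$$
\rho=p_t(W,Z_t)/p_0(W,Z_0)\qquad\text{and}\qquad\tau=\dot\ell_0(W,Z_0)+\dot Z^\top\ell_0'(W,Z_0).
$$
The remainder $e=(\rho-1)/t-\tau$ has mean zero given $X$, $O$ and the first $n$ observations. By LC.2,
$$
|\log\rho|\le Ct\,(1+|W|+|Z_0|+|Z_t-Z_0|/t)^2.
$$
On $\{\Upsilon\le C\}$ the quantity in parentheses is uniformly sub-Gaussian, so $e$ has a bounded fourth moment there. Lemma S.2(d) and Taylor's theorem give $e=o_p(1)$. Thus $\mathbb E(e^2;\Upsilon\le C)\to0$. Since $\rho$ has conditional mean one, we also have $\mathbb E(|te|;\Upsilon>C)=O(e^{-cP})$. Consequently
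$$
\rho_i=1+t\mathsf s_i+te_i+\tilde e_i,
$$
where $\mathsf s_i$ and $e_i$ are martingale differences, and
$$\max_i\mathbb E\,\mathsf s_i^4\le C,\qquad\max_i\mathbb Ee_i^2\to0,\qquad\sum_i\mathbb E|\tilde e_i|\to0.$$
Expanding the logarithm gives
$$
\sum_i\log\rho_i=t\sum_i\mathsf s_i-\frac1{2N}\sum_i\mathsf s_i^2+o_p(1),\qquad t\sum_i\mathsf s_i=h^\top S_N.
$$

Let $j_i$ be the conditional variance of $\mathsf s_i$ given the past. By Lemma S.3, every sequence $j_{i(N)}$ has a subsequence which converges in probability to a constant. The $j_i$ are bounded in mean square, so $\max_i\mathbb E|j_i-\mathbb Ej_i|\to0$. Hence $N^{-1}\sum j_i$ and $N^{-1}\sum\mathsf s_i^2$ both equal $\operatorname{Var}(h^\top S_N)+o_p(1)$.

The expansion and the normal limit now follow from the martingale central limit theorem, once this variance is shown to converge.

**Step 2: the information.** Take $n=N-1$ and pass to a subsequence as in Lemma S.3. Let $\widehat U_t$ be the posterior mean given all $N$ observations. The gradient of the log posterior has posterior mean zero, so $P\widehat U_t=\sum_iX_i\langle\ell_i'\rangle_t^\top$, where the subscript $i$ indicates evaluation at $(W_i,U^\top X_i)$. Therefore
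$$
P\,\widehat U_s^\top\widehat U_t=\sum_{i\le N}\langle z_i\rangle_s\,\langle\ell_i'\rangle_t^\top.\tag{S.3}
$$

We take expectations of (S.3), and of its two first derivatives, at $s=t=0$. By Lemma S.1(a), the limits on the left are unchanged if observation $N$ is deleted. The terms on the right are exchangeable, so Lemma S.3 applies to each, with $[zp]/[p]=m+vg$ and $[\ell'p]/[p]=g$.

Write $q=\mathrm I-v$ and $G=\mathbb E(gg^\top)$. Because $\mathbb E(g\mid m)=0$, identity (S.3) itself gives $rq=vG$. So $v(\mathrm I+G/r)=\mathrm I$, and $v$ is the solution in Proposition 2.

Define $L$ by $\mathbb E(\dot m\mid m)=Lm$. The residual $\dot m-Lm$ is centered and independent of $(m,W)$. All expectations below are affine in $\dot m$, so we may replace $\dot m$ by $Lm$. Put
$$
\zeta_0=h^\top\partial_\xi\log f,\qquad\zeta=\zeta_0+g^\top Lm+\tfrac12\operatorname{tr}(VH).
$$
Then $\partial\log f=\zeta$ and $\partial g=\nabla_m\zeta-L^\top g$. Define
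$$
E_1=\mathbb E(\zeta\,mg^\top),\qquad E_2=\mathbb E(\zeta H),\qquad E_3=\mathbb E(\nabla_m\zeta\,g^\top).
$$
All of these variables have finite moments, being polynomials in $m$ and conditional expectations of polynomially bounded functions.

Differentiating $\mathbb E(\zeta\mid m)=0$ gives $\mathbb E(m\,\nabla_m\zeta^\top)=-E_1$. Gaussian integration by parts in $m$ gives $E_1=q(E_2+E_3)$. The derivatives of (S.3) in $t$ and in $s$ give, respectively,
$$
\begin{aligned}
rqL^\top&=\mathbb E\{(m+vg)\,\partial g^\top\}=-E_1+vE_3^\top-rqL,\\
rLq&=\mathbb E\{(Lm+Vg+v\,\partial g)\,g^\top\}=VG+vE_3-vL^\top G.
\end{aligned}
$$
We solve the second equation for $E_3$ and the first for $E_1$, and then use $E_2=q^{-1}E_1-E_3$. With $G=rv^{-1}q$, the result is
$$
\begin{aligned}
E_3&=r\,(v^{-1}Lq+L^\top v^{-1}q-v^{-1}Vv^{-1}q),\\
E_1&=rq\,(vL^\top v^{-1}-L^\top-Vv^{-1}),\\
E_2&=r\,(v^{-1}Vv^{-1}-Vv^{-1}-v^{-1}V-v^{-1}Lq-qL^\top v^{-1}).
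\end{aligned}
$$
The differential of (4) is
$$2\operatorname{tr}(dL\,E_1)+\operatorname{tr}(dV\,E_2)+r\,d\Psi,$$
and the last two equations say exactly that it vanishes. So $(L,V)$ is a stationary point.

Evaluating the differential in the direction $(L,V)$ gives $\mathbb E\{\zeta(\zeta-\zeta_0)\}+r\Psi=0$. The stationary value is therefore $\mathbb E(\zeta_0\zeta)$.

The derivative of the log marginal likelihood is $\sum_i\langle\dot\ell_i\rangle_t$. By the information identity and Lemma S.3,
$$
\operatorname{Var}(h^\top S_N)=-\mathbb E\,\frac d{dt}\langle\dot\ell_N\rangle_t\Big|_{t=0}\to-\mathbb E(\partial\zeta_0)=\mathbb E(\zeta_0\zeta).
$$
The last equality comes from applying $\partial$ to $\int\zeta_0f\,d\mu=0$. The stationary value does not depend on the subsequence, so $\operatorname{Var}(S_N)$ converges to a matrix $\mathcal I(\xi)$. This holds for every sequence $\xi_N\to\xi$, which implies that $\mathcal I$ is continuous.

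**Step 3: a preliminary estimator.** Estimate $M$ by the statistic $\widehat M$ with components
$$
\frac1N\sum_i\mathsf T(W_i),\qquad\frac1{N(N-1)}\sum_{i\ne j}\mathsf T(W_i)\,\mathsf T(W_j)^\top X_i^\top X_j,
$$
as in Chen, Liu and Mukherjee (2024). Given $\theta$ with $\xi(\theta)$ near $K$, it is unbiased for $M\{\xi(\theta)\}$.

Its linear Hoeffding component is $O(N^{-1/2})$ in every $L^p$, because $\|\mathbb E\{\mathsf T(W)X^\top\}\|\le C$. The kernel has $L^p$ norm $O(\sqrt P)$, so two applications of Burkholder's inequality bound the degenerate component by $C\sqrt P/N$.

Under $Q_\xi$, the difference $\xi(\theta)-\xi$ is $O(N^{-1/2})$ in every $L^p$, and exceeds any fixed positive size with exponentially small probability. Let $\check\xi$ minimize $|\widehat M-M(\cdot)|$ over $K$. Then LC.4 gives
$$
\sup_{\xi\in K}Q_\xi\big(\sqrt N\,|\check\xi-\xi|>a\big)\le Ca^{-d-1}.\tag{S.4}
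$$

Suppose $\mathcal I(\xi)h=0$ with $h\ne0$. Then for every $a$, the expansion shows that $Q_\xi$ and $Q_{\xi+ah/\sqrt N}$ merge in total variation. This contradicts (S.4), so $\mathcal I(\xi)\succ0$. ∎

## S.5 Proof of Theorem 2

Write $\eta$ for the hyperparameter, to distinguish it from $\xi(\theta)$. Let $\xi_N\to\xi_0$ be arbitrary, and evaluate $\mathcal I$ and $\Lambda$ at $\xi_0$.

**Step 1: the posterior of $\eta$ under $Q_{\xi_N}$.** Let $\mathcal L_N(h)=dQ_{\xi_N+h/\sqrt N}/dQ_{\xi_N}$. It has mean one, as does its limit in distribution, so it is uniformly integrable. Theorem 1 then gives, for each $h$ and $b$,
$$
\mathbb E\big\{|\mathcal L_N(h)-\exp(h^\top S_N-h^\top\mathcal Ih/2)|;\ |S_N|\le b\big\}\to0.
$$
By dominated convergence we may integrate this over bounded sets of $h$. For the tail, (S.4) gives
$$
\mathbb E\Big\{\int_{|h|>a}\mathcal L_N(h)\,\pi(\xi_N+h/\sqrt N)\,dh;\ \sqrt N|\check\xi-\xi_N|\le a/2\Big\}\le C\int_{|h|>a}|h|^{-d-1}dh\le C/a.
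$$
The excluded event has probability at most $Ca^{-d-1}$. So the posterior of $\sqrt N(\eta-\xi_N)$ is within $o_p(1)$ of $\operatorname{Normal}(\mathcal I^{-1}S_N,\mathcal I^{-1})$ in total variation.

Let $\widehat\eta$ be the coordinatewise posterior median of $\eta$. Then, for every sequence $\xi_N\to\xi_0$,
$$
\sqrt N(\widehat\eta-\xi_N)\to\operatorname{Normal}(0,\mathcal I^{-1})\quad\text{under }Q_{\xi_N}.\tag{S.5}
$$

**Step 2: the posterior of $\xi(\theta)$ under $Q_{\xi_N}$.** The event $\{|\xi(\theta)-\eta|>\delta\}$ has exponentially small prior probability. By Step 1, the marginal density of the data relative to $Q_{\xi_N}$ is of order $N^{-d/2}$ in probability. Markov's inequality shows that the event has posterior probability $o_p(1)$. So the posterior of $\xi(\theta)$ concentrates at $\xi_0$.

Given $\theta$, the hyperparameter is independent of the data, and its component $\Omega$ has density proportional to
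$$
\pi(\vartheta,\Omega)\,\det(\Omega)^{-P/2}\exp\{-P\operatorname{tr}(\Omega^{-1}B^\top B)/2\}.
$$
By Laplace's method, the conditional law of $\sqrt N\{\eta-\xi(\theta)\}$ tends to $\operatorname{Normal}(0,\Lambda)$ whenever $\xi(\theta)\to\xi_0$. Thus
$$
\mathbb E\big(e^{\mathrm iu^\top\sqrt N(\eta-\widehat\eta)}\mid\text{data}\big)=e^{-u^\top\Lambda u/2}\,\mathbb E\big(e^{\mathrm iu^\top\sqrt N\{\xi(\theta)-\widehat\eta\}}\mid\text{data}\big)+o_p(1).
$$
The left side tends to $e^{-u^\top\mathcal I^{-1}u/2}$. By Lévy's theorem, the posterior of $\sqrt N\{\xi(\theta)-\widehat\eta\}$ converges weakly, in probability, to $\operatorname{Normal}(0,\mathcal I^{-1}-\Lambda)$.

**Step 3: fixed coefficients.** By rotational invariance, these posteriors depend on the data only through $(\mathbf W,\mathbf X\mathbf X^\top)$. The law of this statistic under $\theta$ depends only on $\xi(\theta)$, and we call it $\bar Q_{\xi(\theta)}$. Its law under $Q_{\xi_N}$ is the mixture of $\bar Q_{\xi_N+e_N/\sqrt N}$ over a random $e_N$ which tends to $e\sim\operatorname{Normal}(0,\Lambda)$.

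Write $B=U\Omega^{1/2}$ with a fixed orthonormal $U$. This gives a smooth parametric model with independent observations, so for $\xi,\xi'$ near $\xi_0$,
$$
\operatorname{KL}(\bar Q_\xi,\bar Q_{\xi'})\le CN|\xi-\xi'|^2.\tag{S.6}
$$
An event of vanishing probability under the mixture has vanishing probability under some $\bar Q_{\xi_N+O(N^{-1/2})}$. By (S.6), it then has vanishing probability under $\bar Q_{\xi_N}$. So the conclusion of Step 2 also holds under $\bar Q_{\xi_N}$.

Fix $u$, and let $\varphi_N(h)$ be the expectation of $\exp\{\mathrm iu^\top\sqrt N(\widehat\eta-\xi_N)\}$ under $\bar Q_{\xi_N+h/\sqrt N}$. By (S.6) and Pinsker's inequality, these bounded functions are equicontinuous. By (S.5), every subsequential limit $\varphi$ satisfies
$$
\mathbb E\,\varphi(h+e)=\exp(\mathrm iu^\top h-u^\top\mathcal I^{-1}u/2)\quad\text{for all }h.
$$
Convolution with a normal law is injective on bounded continuous functions, because its Fourier transform has no zeros. Hence
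$$\varphi(h)=\exp\{\mathrm iu^\top h-u^\top(\mathcal I^{-1}-\Lambda)u/2\}.$$
Taking $h=0$,
$$
\sqrt N(\widehat\eta-\xi_N)\to\operatorname{Normal}(0,\mathcal I^{-1}-\Lambda)\quad\text{under }\bar Q_{\xi_N}.
$$

If $\sigma^2$ were zero, $\psi(\widehat\eta)$ would distinguish $\xi_0$ from $\xi_0+\nabla\psi(\xi_0)/\sqrt N$ with vanishing error probabilities, contradicting (S.6). So $\sigma^2>0$. The delta method now gives $\widehat\psi=\psi(\widehat\eta)+o_p(N^{-1/2})$, and with it (b) and (c).

**Step 4: the lower bound.** Use the direct prior with $\pi$ uniform on the ball of radius $\delta/2$ about $\xi_0$, for small $\delta$. Then $|\xi(\theta)-\xi_0|<\delta$ with prior probability tending to one. The supremum in (a) is therefore at least the Bayes risk minus $o(1)$.

Step 2 applies under $Q_\eta$ at every interior point $\eta$ of the ball. Among intervals of a given length, the centered one has the largest normal probability. So the posterior expected loss of any estimator is at least
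$$\mathbb E\,\mathsf L\big(|\operatorname{Normal}\{0,\sigma_\psi^2(\eta)\}|\big)-o_p(1).$$
Integrate over $\eta$ by bounded convergence. Letting $\delta\downarrow0$ and using the continuity of $\sigma^2_\psi$ proves (a). ∎

## S.6 Proof of Proposition 3

Since $\Lambda$ vanishes in the direction of $\gamma$, the bound is $(\mathcal I^{-1})_{\gamma\gamma}$. We compute $\mathcal I$ as the limit of the normalized Fisher information of $Q_\xi$.

Transform $(A,Y)$ to $(A/\sigma_a,(Y-\gamma A)/\sigma_y)$, using the true values as fixed constants. Rotate the sample to the eigenbasis of $\mathbf X\mathbf X^\top/P$, whose eigenvalues are $\kappa_i$. This gives independent $\operatorname{Normal}(0,\Xi+\kappa_i\mathsf S)$ vectors. The pair $(\Xi,\mathsf S)$ is a smooth reparameterization of $\xi$. At the truth, $\Xi=\mathrm I$ and $d\gamma=(\sigma_y/\sigma_a)\,d\Xi_{12}$.

Let $s_1,s_2$ be the eigenvalues of $\mathsf S$, and put $w_{ab}=1/\{(1+\kappa s_a)(1+\kappa s_b)\}$. Integrals below are against the Marchenko–Pastur limit of the $\kappa_i$. In the eigenbasis of $\mathsf S$, the information is the quadratic form
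$$\frac12\sum_{a,b}\int w_{ab}\,(d\Xi_{ab}+\kappa\,d\mathsf S_{ab})^2.$$
Minimizing over $d\mathsf S$ leaves $\frac12\sum_{a,b}(d\Xi_{ab})^2/u_{ab}$, where
$$
\frac1{u_{ab}}=\int w_{ab}-\frac{(\int\kappa w_{ab})^2}{\int\kappa^2w_{ab}}.
$$

Put $d_a=\int\kappa s_a/(1+\kappa s_a)$. The Marchenko–Pastur equation reads
$$s_a=\frac{d_a}{(1-d_a)(1-d_a/r)},$$
so that $1/(1-d_a)=l(s_a)=:l_a$. For $s_a\ne s_b$ let
$$
x=\frac{d_a-d_b}{s_a-s_b}=\frac{(1-d_a)(1-d_b)(1-d_a/r)(1-d_b/r)}{1-d_ad_b/r}.
$$
Partial fractions give
$$
\int w_{ab}=\frac x{(1-d_a/r)(1-d_b/r)},\qquad\int\kappa w_{ab}=x,\qquad\int\kappa^2w_{ab}=x\Big(1+\frac{1-d_a-d_b}r\Big).
$$
Hence $u_{ab}=l_a+l_b+(r-1)l_al_b$, which extends to $s_a=s_b$ by continuity.

If the eigenbasis makes an angle $\alpha$ with the original basis, the inverse information for the original entry $\Xi_{12}$ is
$$
u_{12}\cos^22\alpha+\tfrac12(u_{11}+u_{22})\sin^22\alpha=\operatorname{tr}R+(r-1)(\det R+2R_{12}^2).
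$$
This is the first formula.

If $\phi$ is known, include $Z_1=X^\top\phi/\|\phi\|$ in $W$, and treat the remaining $P-1$ coordinates as the covariates. Conditions LC.1–LC.3 hold as before with $k=1$. Condition LC.4 holds with $\mathsf T$ listing the entries of $W$ and $WW^\top$.

The outcome then follows a normal regression on $(A,Z_1)$ whose covariance has eigenvalues $\sigma_y^2+\kappa_i\|\beta_\perp\|^2$. The regressors are independent of this covariance matrix, and the mean and variance parameters are orthogonal. The limiting information for the two mean parameters is
$$\frac{\operatorname{Var}(A,Z_1)}{\sigma_y^2\,l(\|\beta_\perp\|^2/\sigma_y^2)}.$$
Since $\operatorname{Var}(A\mid Z_1)=\sigma_a^2$, inverting gives the second formula. ∎
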